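# A short proof of the spectral properties of the logit mapping, with implications for stochastic user equilibrium algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Bagchi and Boyles [2026] on logit-based stochastic user equilibrium (SUE). The theorem states that the reduced Jacobian of the logit mapping has real, non-positive eigenvalues, that the largest is zero, and that the smallest obeys an explicit lower bound. Our proof differentiates the logarithms of the target flows instead of the flows themselves. The logit denominator then cancels, and each non-zero eigenvalue is minus a ratio of two weighted sums of squares, from which the theorem can be read off. The matrix of logit sensitivities is never computed. The same identity yields a complete proof that the method of successive averages (MSA) with constant step-size $s$ converges locally at rate $1-s$, over the whole step-size range of Bagchi and Boyles. We also determine when feasible iterates attain this rate.

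**Keywords:** stochastic user equilibrium, logit choice model, eigenvalues, method of successive averages

## 1 Introduction

Algorithms for logit-based SUE commonly move the current path flows toward the flows that travelers would choose at the current costs. The function producing these target flows is the logit mapping, and its Jacobian governs how such algorithms behave near equilibrium. The main result of Bagchi and Boyles [2026, Theorem 1] locates the eigenvalues of this Jacobian when demand is held fixed. Their convergence rate for MSA and their Newton method both rest on it. In this paper, we prove that theorem by a shorter route, with the same hypotheses and conclusions.

The original proof studies the matrix of sensitivities of the logit flows to the path costs. This matrix has off-diagonal entries because all paths of an origin-destination (OD) pair share a denominator, and most of the work goes into controlling it. After taking logarithms, however, the denominator is an additive term common to the OD pair. It disappears when summed against any demand-preserving change of flow. Every eigenvector with a non-zero eigenvalue is such a change, so the denominator never has to be differentiated.

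We then recover the convergence theorem for MSA [Bagchi and Boyles, 2026, Theorem 2]. The original argument treats the linearized iteration, and ours also controls the nonlinear remainder.

Section 2 discusses earlier proofs and related ideas, and Section 3 sets up the model. Section 4 proves the main theorem. Section 5 applies it to MSA, and Section 6 concludes. Appendix A contains two worked examples.

## 2 Literature review

Fisk [1980] characterized logit-based SUE through a convex program with an entropy term. Cantarella and Cascetta [1995] related the stability of day-to-day adjustment processes to the eigenvalues of a product of flow and cost Jacobians. Bar-Gera and Boyce [2006] used Jacobian eigenvalues to analyze MSA with constant step-sizes.

Bagchi and Boyles [2026] write the reduced Jacobian as $-\mathbf{SJ}$, where $\mathbf J$ is the cost Jacobian and $-\mathbf S$ is the logit sensitivity matrix. They compute $\mathbf S$ block by block and prove three lemmas about it: it has a null vector, it is positive semi-definite (PSD) by a variance argument, and its norm is bounded. They then take a matrix square root, use the fact that $\mathbf{AB}$ and $\mathbf{BA}$ share their non-zero eigenvalues, and apply the spectral theorem to $\mathbf S^{1/2}\mathbf J\mathbf S^{1/2}$. A standard shortcut for products of PSD matrices avoids the square root by pairing the eigenvalue equation for $\mathbf v$ with $\mathbf{Jv}$. That shortcut still needs the formula for $\mathbf S$ and all three lemmas. The proof in Section 4 needs none of these steps.

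The ideas closest to ours come from evolutionary game theory. There, a lemma of Hines [1980] determines the signs of the real parts of the eigenvalues of a matrix product on the zero-sum subspace. Its usual proof inverts a positive definite factor on that subspace and pairs the result with an eigenvector. Hopkins [1999] applied this approach to perturbed best responses, whose derivatives can be obtained from first-order conditions; see also Hofbauer and Hopkins [2005] and Sandholm [2010, Chapter 8]. Our Lemma 1 is a logit form of that idea, and its weights are those of the metric of Shahshahani [1979]. We do not claim these ideas as new. Our contribution is to reach the weighted pairing directly from the logarithm, with no factor to construct, prove definite, or invert, and to obtain the entire theorem from it.

Among recent papers, Wang [2026] uses the same weighted sum of squares, as the Hessian of the entropy, to prove uniqueness of logit fixed points with affine payoffs. Balsubramani [2026] treats damped best response for Schrödinger bridges with quadratic congestion as gradient descent. The local rate obtained there depends on both extreme eigenvalues, as does the rate $\rho$ in Section 5.

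## 3 Background

We follow the notation of Bagchi and Boyles [2026]. Bold letters denote vectors and matrices, and calligraphic letters denote mappings. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf v^*$ for the conjugate transpose.

The network has link set $\mathbb L$ and $m$ OD pairs. Each pair has a demand $d_{OD}$ and a fixed, finite, non-empty set $\mathbb P_{OD}$ of acyclic paths. There are $n$ paths in total, path $i$ serves the pair $OD(i)$, and $d_{\max}=\max_{OD}d_{OD}$. A path flow vector $\mathbf h\ge\mathbf 0$ is feasible if its entries over each $\mathbb P_{OD}$ sum to $d_{OD}$. Differences of feasible vectors lie in

$$\mathbb V=\Big\{\mathbf u\in\mathbb C^n:\ \sum_{i\in\mathbb P_{OD}}u_i=0\text{ for every OD pair}\Big\},$$

a subspace of dimension $n-m<n$. We allow complex entries because the eigenvalues are not yet known to be real.

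Link flows are $\mathbf a=\mathbf{Dh}$, where $\mathbf D$ is the link-path incidence matrix. Link $l$ has cost $\tau_l(a_l)$, with $\tau_l$ non-decreasing and twice continuously differentiable on $[0,\infty)$. The path costs $\mathcal C_i(\mathbf h)=\sum_lD_{li}\tau_l(a_l)$ have Jacobian $\mathbf J=\mathcal C'(\mathbf h)=\mathbf D^T\operatorname{diag}(\tau_l'(a_l))\mathbf D$. Thus, for all $\mathbf v\in\mathbb C^n$,

$$0\le\sum_{l\in\mathbb L}\tau_l'(a_l)\,|(\mathbf{Dv})_l|^2=\mathbf v^*\mathbf{Jv}\le\|\mathbf J\|\,\|\mathbf v\|^2.\tag{1}$$

For a dispersion parameter $\theta>0$, the target flows at path costs $\mathbf c\in\mathbb R^n$ are

$$\mathcal Y_i(\mathbf c)=d_{OD(i)}\,\frac{\exp(-\theta c_i)}{\sum_{i'\in\mathbb P_{OD(i)}}\exp(-\theta c_{i'})}.\tag{2}$$

The logit mapping is $\mathcal L(\mathbf h)=\mathcal Y(\mathcal C(\mathbf h))$, and the SUE flow $\hat{\mathbf h}$ is its fixed point.

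**Definition 1.** The reduced Jacobian at a feasible $\mathbf h$ is the $n\times n$ matrix $\mathcal K(\mathbf h)=\mathcal Y'(\mathcal C(\mathbf h))\,\mathbf J$.

Bagchi and Boyles write this matrix as $\mathcal H'_{\mathbf p}\mathcal P'\mathcal C'$. Their first factor is the diagonal matrix of demands and their second is the Jacobian of the choice probabilities. Hence $\mathcal H'_{\mathbf p}\mathcal P'=\mathcal Y'$, and the definitions agree.

We take all demands to be positive, which loses no generality. A path with zero demand carries no flow and gives a zero row of $\mathcal K(\mathbf h)$. Deleting such paths preserves the non-zero eigenvalues and cannot increase $\|\mathbf J\|$. If all demands vanish, then $\mathcal K(\mathbf h)=\mathbf 0$.

## 4 Spectral analysis of the logit mapping

Fix a feasible $\mathbf h$, and write $\mathbf K=\mathcal K(\mathbf h)$ and $\mathbf y=\mathcal L(\mathbf h)$. By (2), $0<y_i\le d_{\max}$ for every path. Sections 4.1 and 4.2 contain the whole proof of the main theorem, and Section 4.3 records two consequences.

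### 4.1 Derivative of the log-flows

**Lemma 1.** *For all $\mathbf v\in\mathbb C^n$ and $\mathbf u\in\mathbb V$,*

$$\mathbf{Kv}\in\mathbb V\qquad\text{and}\qquad\sum_i\frac{\bar u_i\,(\mathbf{Kv})_i}{y_i}=-\theta\,\mathbf u^*\mathbf{Jv}.\tag{3}$$

*Proof.* By (2), $\ln\mathcal Y_i(\mathbf c)$ equals $-\theta c_i$ plus a term common to all paths of $OD(i)$. The $\bar u_i$ sum to zero over each OD pair, so the common terms cancel. Hence, for every $\mathbf c\in\mathbb R^n$,

$$\sum_{i\in\mathbb P_{OD}}\mathcal Y_i(\mathbf c)=d_{OD}\qquad\text{and}\qquad\sum_i\bar u_i\ln\mathcal Y_i(\mathbf c)=-\theta\,\mathbf u^*\mathbf c.$$

For real $\mathbf v$, differentiating these two identities at $\mathbf c=\mathcal C(\mathbf h)$ in the direction $\mathbf{Jv}$ gives the two claims. They extend to complex $\mathbf v$ by linearity. ∎

### 4.2 Eigenvalues of the reduced Jacobian

**Theorem 1** (Bagchi and Boyles [2026], Theorem 1). *At every feasible $\mathbf h$:*

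1. *every eigenvalue of $\mathcal K(\mathbf h)$ is real and non-positive;*
2. *the largest eigenvalue is zero;*
3. *the smallest eigenvalue satisfies $\lambda_{\min}\ge-\theta\,d_{\max}\,\|\mathcal C'(\mathbf h)\|$.*

*Proof.* By Lemma 1, $\mathbf K$ maps $\mathbb C^n$ into the proper subspace $\mathbb V$, so zero is an eigenvalue. If $\mathbf v$ is an eigenvector with eigenvalue $\lambda\ne0$, then $\mathbf v=\mathbf{Kv}/\lambda\in\mathbb V$. Taking $\mathbf u=\mathbf v$ in (3) gives

$$\lambda=-\theta\,\frac{\mathbf v^*\mathbf{Jv}}{\sum_i|v_i|^2/y_i}.\tag{4}$$

By (1), the numerator is a real number in $[0,\|\mathbf J\|\|\mathbf v\|^2]$. The denominator is at least $\|\mathbf v\|^2/d_{\max}$. Therefore $\lambda\in[-\theta d_{\max}\|\mathbf J\|,\,0]$. ∎

### 4.3 Two consequences

Equation (4) also gives a bound that involves no matrix norm. It is stated in terms of the marginal external cost $a_l\tau_l'(a_l)$ of each link.

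**Corollary 1.** *At equilibrium, with $\hat{\mathbf a}=\mathbf D\hat{\mathbf h}$,*

$$\lambda_{\min}\ge-\theta\max_i\sum_lD_{li}\,\hat a_l\,\tau_l'(\hat a_l).$$

*Proof.* Here $\mathbf y=\hat{\mathbf h}$, and the Cauchy–Schwarz inequality gives $|(\mathbf{Dv})_l|^2\le\hat a_l\sum_iD_{li}|v_i|^2/\hat h_i$. Multiply by $\tau_l'(\hat a_l)$, sum over links, and substitute into (4). ∎

The second consequence concerns Newton's method. By Theorem 1, the reduced Newton system $(\mathbf I-\mathbf K)\boldsymbol\delta=\mathbf y-\mathbf h$ has a unique solution. This solution preserves demand, because $\boldsymbol\delta=(\mathbf y-\mathbf h)+\mathbf K\boldsymbol\delta\in\mathbb V$. The full Newton system of Bagchi and Boyles has one extra term, which comes from differentiating the OD totals of $\mathbf h$ and so vanishes on $\mathbb V$. The two systems thus have the same solutions in $\mathbb V$, which gives their Theorems 4 and 5.

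## 5 Convergence analysis of MSA

With a constant step-size $s\in(0,1)$, MSA generates the iterates

$$\mathbf h^{k+1}=(1-s)\mathbf h^k+s\,\mathcal L(\mathbf h^k),$$

which are feasible if $\mathbf h^0$ is. The iteration matrix at equilibrium is $\mathbf M=(1-s)\mathbf I+s\mathbf K$. Throughout this section, $\mathbf K$, $\mathbf J$ and $\lambda_{\min}$ are evaluated at $\hat{\mathbf h}$.

Bagchi and Boyles work near equilibrium and take the asymptotic rate $r^*(s)$ to be the spectral radius of $\mathbf M$. We prove their statement together with the corresponding bound on the actual iterates. Appendix A.2 shows that the restriction to a neighborhood cannot be dropped.

**Theorem 2** (Local linear convergence of MSA). *Suppose that*

$$0<s<s_g:=\frac{2}{2-\lambda_{\min}},$$

*which holds in particular if $0<s<2/(2+\theta d_{\max}\|\mathcal C'(\hat{\mathbf h})\|)$. Then $r^*(s)=1-s$. Moreover, there are a neighborhood $\mathbb U$ of $\hat{\mathbf h}$ and a constant $C$ such that every feasible $\mathbf h^0\in\mathbb U$ gives*

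$$\|\mathbf h^k-\hat{\mathbf h}\|\le C\,(1-s)^k\,\|\mathbf h^0-\hat{\mathbf h}\|\qquad\text{for all }k\ge0.$$

*Proof.* The explicit condition on $s$ implies $s<s_g$ by part 3 of Theorem 1. Put $q=1-s$, which is positive since $s_g\le1$. The inequality $s<s_g$ is equivalent to $q+s\lambda_{\min}>-q$. By Theorem 1, the eigenvalues of $\mathbf M$ therefore lie in $(-q,q]$ and include $q$. Hence $r^*(s)=q$.

Let $\mathbb V_{\mathbb R}=\mathbb V\cap\mathbb R^n$, with the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_iu_iv_i/\hat h_i$ and its norm $\|\cdot\|_{\hat{\mathbf h}}$. By Lemma 1, $\mathbf K$ maps this space into itself, and $\langle\mathbf u,\mathbf{Kv}\rangle=-\theta\,\mathbf u^T\mathbf{Jv}$ is symmetric in $\mathbf u$ and $\mathbf v$. So $\mathbf M$ is self-adjoint on $\mathbb V_{\mathbb R}$. Its operator norm $\rho$ on this space is then the largest modulus of its eigenvalues there, and $\rho\le q$.

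The errors $\mathbf e^k=\mathbf h^k-\hat{\mathbf h}$ lie in $\mathbb V_{\mathbb R}$. Write $x_k=\|\mathbf e^k\|_{\hat{\mathbf h}}$. Since $\mathcal L$ is twice continuously differentiable on the compact convex feasible set, Taylor's theorem gives a constant $B>0$ such that

$$\mathbf e^{k+1}=\mathbf M\mathbf e^k+\mathbf r^k,\qquad\|\mathbf r^k\|_{\hat{\mathbf h}}\le Bx_k^2,\qquad\text{and so}\qquad x_{k+1}\le(\rho+Bx_k)\,x_k.\tag{5}$$

If $Bx_0\le s/2$, induction gives $x_k\le(1-s/2)^kx_0$, so $\sum_kBx_k\le1$. Applying (5) again,

$$x_k\le q^kx_0\prod_{j<k}\Big(1+\frac{Bx_j}{q}\Big)\le\exp(1/q)\,q^kx_0.\tag{6}$$

The claim follows because the two norms are equivalent. ∎

The eigenvectors of $\mathbf M$ for the eigenvalue $1-s$ need not preserve demand, so feasible iterates can converge faster than $r^*(s)$ indicates. The next result, which is not needed for Theorems 1 and 2, identifies when the rate is attained.

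**Proposition 1.** *Let $0<s<s_g$.*

1. *If $\mathbf{Ju}=\mathbf 0$ for some non-zero $\mathbf u\in\mathbb V_{\mathbb R}$, there are feasible starting points arbitrarily close to $\hat{\mathbf h}$ for which $\|\mathbf e^k\|^{1/k}\to1-s$. Such a $\mathbf u$ exists whenever $n-m>|\mathbb L|$.*
2. *Otherwise, $\limsup_k\|\mathbf e^k\|^{1/k}\le\rho<1-s$ for every feasible $\mathbf h^0\in\mathbb U$.*

*Proof.* In the first case $\mathbf{Mu}=q\mathbf u$. Scale $\mathbf u$ so that $\|\mathbf u\|_{\hat{\mathbf h}}=1$, and take $\mathbf h^0=\hat{\mathbf h}+\epsilon\mathbf u$. For small $\epsilon>0$, this point is feasible and (6) applies. Let $z_k=q^{-k}\langle\mathbf u,\mathbf e^k\rangle$, so that $z_0=\epsilon$. Self-adjointness, (5) and (6) give

$$\sum_{k\ge0}|z_{k+1}-z_k|=\sum_{k\ge0}\frac{|\langle\mathbf u,\mathbf r^k\rangle|}{q^{k+1}}\le\frac{B\exp(2/q)}{qs}\,\epsilon^2,$$

which is at most $\epsilon/2$ for small $\epsilon$. Then $x_k\ge q^kz_k\ge\epsilon q^k/2$, and together with (6) this gives the limit. If $n-m>|\mathbb L|$, counting dimensions gives a non-zero $\mathbf u\in\mathbb V_{\mathbb R}$ with $\mathbf{Du}=\mathbf 0$, and hence $\mathbf{Ju}=\mathbf 0$.

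In the second case, suppose $\mathbf u\in\mathbb V_{\mathbb R}$ and $\mathbf{Ku}=\mathbf 0$. Then $\mathbf u^T\mathbf{Ju}=0$ by (3). Since $\mathbf J$ is PSD, $\mathbf{Ju}=\mathbf 0$, and so $\mathbf u=\mathbf 0$. The eigenvalues of $\mathbf M$ on $\mathbb V_{\mathbb R}$ thus lie in $(-q,q)$, and $\rho<q$. The claim follows from (5), as $x_k\to0$. ∎

All nine test networks of Bagchi and Boyles satisfy $n-m>|\mathbb L|$, which is consistent with the rates they observe.

## 6 Conclusion

We derived the spectral properties of the logit mapping from two facts: target flows conserve demand, and their logarithms are linear in cost up to a term common to each OD pair. The first fact supplies the zero eigenvalue. The second gives formula (4) for all the others, and makes the MSA iteration matrix self-adjoint on demand-preserving directions.

The argument is unchanged if flow-independent constants are added to the path utilities. It therefore covers C-logit and path-size logit with fixed correction terms. Models with correlated errors, such as probit, lack this logarithmic structure and would need a different argument.

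## References

D. Bagchi and S. D. Boyles. Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843, 2026.

A. Balsubramani. Cost-augmented Schrödinger bridges on graphs are exactly solvable: a Feynman–Kac tilt replaces learned control. arXiv:2610.02195, 2026.

H. Bar-Gera and D. Boyce. Solving a non-convex combined travel forecasting model by the method of successive averages with constant step sizes. *Transportation Research Part B*, 40:351–367, 2006.

G. E. Cantarella and E. Cascetta. Dynamic processes and equilibrium in transportation networks: towards a unifying theory. *Transportation Science*, 29:305–329, 1995.

C. Fisk. Some developments in equilibrium traffic assignment. *Transportation Research Part B*, 14:243–255, 1980.

W. G. S. Hines. Three characterizations of population strategy stability. *Journal of Applied Probability*, 17:333–340, 1980.

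J. Hofbauer and E. Hopkins. Learning in perturbed asymmetric games. *Games and Economic Behavior*, 52:133–152, 2005.

E. Hopkins. A note on best response dynamics. *Games and Economic Behavior*, 29:138–150, 1999.

W. H. Sandholm. *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

S. Shahshahani. A new mathematical framework for the study of linkage and selection. *Memoirs of the American Mathematical Society*, no. 211, 1979.

T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

## Appendix A Worked examples

### A.1 The Braess network

The example of Bagchi and Boyles [2026, Appendix A] has one OD pair with demand $6$, dispersion $\theta=1$, and path costs

$$c_1=h_1+h_3+5,\qquad c_2=h_2+h_3+5,\qquad c_3=h_1+h_2+2h_3.$$

Here $\mathbf v^T\mathbf{Jv}=(v_1+v_3)^2+(v_2+v_3)^2$. When $h_1=h_2$, the matrix $\mathbf K$ commutes with the exchange of paths 1 and 2. It also preserves $\mathbb V$, so $(1,-1,0)^T$ and $(1,1,-2)^T$ are eigenvectors. By (3), their eigenvalues are

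$$-y_1\qquad\text{and}\qquad-\frac{2}{2/y_1+4/y_3}.$$

At $\mathbf h=(2,2,2)^T$, the target is $\mathbf y\approx(1.272,1.272,3.457)^T$. The spectrum is thus approximately $\{0,-0.73,-1.27\}$, matching the values Bagchi and Boyles obtain by forming $\mathbf K$.

The null space of $\mathbf J$ is spanned by $(1,1,-1)^T$, which does not preserve demand. This network therefore falls under the second case of Proposition 1. At $\hat{\mathbf h}\approx(1.583,1.583,2.835)^T$, the non-zero eigenvalues are about $-0.75$ and $-1.58$, so $\rho\approx1-1.75s$ for small $s$.

### A.2 Two parallel links

Consider demand $2$ on two parallel links, each with cost $\tau(a)=2+(a-1)^3$. Writing $\mathbf h=(1+t,1-t)^T$, the MSA update is

$$t\mapsto(1-s)\,t-s\tanh(\theta t^3).$$

At the equilibrium $t=0$ we have $\mathbf J=\mathbf 0$, so $s_g=1$. Take $s=4/5$ and $\theta=4\ln7$, so that $\tanh(\theta/8)=3/4$. The update then exchanges $t=1/2$ and $t=-1/2$. Hence $s<s_g$ does not imply convergence from every feasible starting point.
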